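# A short proof of the convergence rates of online gradient descent for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Tang, Fan and Guo established convergence rates for the prediction risk of kernel-based online gradient descent in the functional linear model, for both decreasing and finite-horizon step-sizes. We give a short, self-contained proof of their two main theorems. Along each eigenvector of the underlying operator, the mean squared error obeys a scalar recursion, and Chebyshev's sum inequality reduces the accumulated noise to a telescoping sum. This gives a single bound for non-increasing step-sizes, with noise term proportional to $\sum\gamma_k^2/\sum\gamma_k$, from which both theorems follow by substitution. No assumption is added, and the logarithmic factor disappears unless the step-sizes decay like $k^{-1/2}$.

**Keywords:** Functional linear model, online learning, last iterate, reproducing kernel, Chebyshev's sum inequality

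## 1 Introduction

Let $\mathcal T$ be a compact subset of a Euclidean space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. As in Chen, Tang, Fan and Guo [1], consider the centered functional linear model

$$Y=\langle\beta^*,X\rangle+\varepsilon. \tag{1}$$

The slope $\beta^*\in L^2(\mathcal T)$ is unknown. The random function $X\in L^2(\mathcal T)$ has mean zero and a continuous covariance $C(s,t)=\mathbb E[X(s)X(t)]$. The noise $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$. An estimator $\hat\eta$ of the functional $\eta^*=\langle\beta^*,\cdot\rangle$ is judged by its excess prediction risk

$$\mathcal E(\hat\eta)=\mathbb E_X\big[(\hat\eta(X)-\eta^*(X))^2\big].$$

Fix a continuous, symmetric, positive semi-definite kernel $K$ on $\mathcal T$. Let $L_K$ and $L_C$ be the integral operators on $L^2(\mathcal T)$ with kernels $K$ and $C$. Given independent copies $(X_k,Y_k)$ of $(X,Y)$, online gradient descent computes

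$$\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k\big(\langle\beta_k,X_k\rangle-Y_k\big)L_KX_k,\qquad \hat\eta_k=\langle\beta_k,\cdot\rangle. \tag{2}$$

Two choices of the step-sizes are treated in [1].

- The *online* setting: $\gamma_k=\gamma_1k^{-\mu}$, and the iteration may be stopped at any time.
- The *finite-horizon* setting: the sample size $n$ is known, and $\gamma_k=\gamma_0n^{-\mu}$ for all $k\le n$.

The analysis in [1] belongs to the line of work of Ying and Pontil [9]. It expands the error into products of operators acting on martingale differences, and bounds these products in operator norm. It then estimates $\sum_i\gamma_i^2/(1+\sum_{j>i}\gamma_j)$ by splitting an integral and distinguishing three ranges of $\mu$. Guo, Guo and Shi [2] use the same expansion to obtain capacity-dependent rates, and Yang and Shi [8] extend such rates to operator learning. Li et al. [4] obtain last-iterate rates without logarithms for a different, horizon-dependent schedule, under an eigenvalue decay condition.

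We instead follow the second moment of the error along one eigenvector at a time. This device is known for least squares; see Varre, Pillaud-Vivien and Flammarion [7], Meterez et al. [5], and the references in [5]. Both papers use a constant step-size, and [5, Appendix C] contains a constant-step counterpart of our noise bound for Gaussian data.

The step we add is Lemma 2. It uses Chebyshev's sum inequality [3, Section 2.17] to make decreasing step-sizes as easy to handle as constant ones. The resulting ratio $\sum\gamma_k^2/\sum\gamma_k$ is familiar from bounds for *averaged* iterates [6], but we have not seen this argument used for the last iterate. Three elementary ingredients are kept from [1]: the risk identity (4), the use of (A2) through the Cauchy–Schwarz inequality, and an induction that keeps the risk bounded. No result of these papers is used in our proofs.

Put $\mathscr L=L_C^{1/2}L_KL_C^{1/2}$. The assumptions are those of [1].

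**(A1)** There are $\theta>0$ and $g^*\in L^2(\mathcal T)$ with $L_C^{1/2}\beta^*=\mathscr L^\theta g^*$.

**(A2)** There is $0<c<\infty$ with $\mathbb E\langle f,X\rangle^4\le c\,(\mathbb E\langle f,X\rangle^2)^2$ for all $f\in L^2(\mathcal T)$.

## 2 Main Results

The operator $\mathscr L$ is positive semi-definite, and its trace is finite:

$$\tau:=\operatorname{Tr}\mathscr L\le\|L_K\|_{\mathsf{op}}\operatorname{Tr}L_C=\|L_K\|_{\mathsf{op}}\int_{\mathcal T}C(t,t)\,dt<\infty .$$

Call a number $\gamma>0$ *admissible* if $\max\{2,c\}\,\tau\gamma\le1$. Our constants are expressed through

$$G=(\theta/e)^{2\theta}\|g^*\|^2,\qquad M=c\,\|L_C^{1/2}\beta^*\|^2+\sigma^2 .$$

The first theorem concerns the online setting and corresponds to [1, Theorem 1].

**Theorem 1.** *Assume (A1) and (A2). Run (2) with $\gamma_k=\gamma_1k^{-\mu}$, where $\gamma_1$ is admissible and $\mu=\min\{\frac12,\frac{2\theta}{2\theta+1}\}$. Then for every $n\ge1$,*

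$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le C_1n^{-\mu}\log(n+1),\qquad C_1=2\big(G\gamma_1^{-2\theta}+\tau M\gamma_1\big).$$

*If $\theta<1/2$, the factor $\log(n+1)$ may be replaced by $1/(1-2\mu)$.*

The second concerns the finite-horizon setting. It corresponds to [1, Theorem 2], whose bound has an additional factor $\log(n+1)$.

**Theorem 2.** *Assume (A1) and (A2). Let $n\ge1$, and run $n$ steps of (2) with $\gamma_k\equiv\gamma_0n^{-2\theta/(2\theta+1)}$, where $\gamma_0$ is admissible. Then*

$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le C_2n^{-2\theta/(2\theta+1)},\qquad C_2=G\gamma_0^{-2\theta}+\tau M\gamma_0 .$$

**Remark 1.** The simplification comes from the order of summation. An operator-norm estimate selects the worst eigenvalue separately for each time step, and leaves a sum over time that is awkward to bound. With the eigenvalue held fixed, the sum over time is controlled by a telescoping one. The remaining sum over eigenvalues is just $\tau$.

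**Remark 2.** Rates without logarithms appear in [2], for $\|X\|=1$ almost surely and $\operatorname{Tr}\mathscr L^s<\infty$ with some $s<1$. This trace condition holds automatically for $s=1/2$, because $L_K$ and $L_C$ are both of trace class (compare [10]). Our contribution is therefore the proof, with the removal of logarithms as a by-product.

## 3 Discussions on the Step-size Condition

We check that the results above cover all step-sizes allowed in [1]. Let $\kappa_1^2=\max_tK(t,t)$ and $\kappa_2^2=\max_tC(t,t)$, and put

$$\bar\gamma=\frac1{2(1+c)(1+\kappa_1^2\kappa_2^2)^2}.$$

The two theorems of [1] require, respectively,

$$\gamma_1\le\frac{\mu\,\bar\gamma}{2^\mu C_\mu}\qquad\text{and}\qquad\gamma_0\le\frac{\bar\gamma}{1+\frac{2\theta+1}{2e\theta}},$$

where $C_\mu\ge1$ depends only on $\mu$. Both thresholds are smaller than $\bar\gamma$.

The trace estimate of Section 2 gives $\tau\le|\mathcal T|^2\kappa_1^2\kappa_2^2$, where $|\mathcal T|$ is the volume of $\mathcal T$. Hence $\bar\gamma$ is admissible when $|\mathcal T|\le1$, and Theorems 1 and 2 then contain those of [1]. This normalization is implicit in [1], which bounds $\iint K(s,t)C(s,t)\,ds\,dt$ by $\kappa_1^2\kappa_2^2$.

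To cover domains of any volume, we also show that admissibility affects only the constants.

**Theorem 3.** *Theorems 1 and 2 hold for all $\gamma_1>0$ and all $\gamma_0>0$, with $C_1$ and $C_2$ replaced by constants that depend only on $\theta,c,\tau,G,M$ and on $\gamma_1$ or $\gamma_0$.*

This is proved at the end of Section 4. It is not needed for Theorems 1 and 2.

## 4 Proofs of the Main Results

By the definition of $C$,

$$\mathbb E[\langle f,X\rangle\langle g,X\rangle]=\langle L_C^{1/2}f,L_C^{1/2}g\rangle\qquad\text{for all }f,g\in L^2(\mathcal T). \tag{3}$$

Thus, with $u_k=L_C^{1/2}(\beta_k-\beta^*)$, the quantity to be bounded is

$$r_k:=\mathbb E[\mathcal E(\hat\eta_k)]=\mathbb E\|u_k\|^2 . \tag{4}$$

Note that $u_1=-L_C^{1/2}\beta^*$ and $M=cr_1+\sigma^2$. We write $S_n=\sum_{k=1}^n\gamma_k$ and $Q_n=\sum_{k=1}^n\gamma_k^2$.

The first lemma describes one step of (2) along one eigenvector.

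**Lemma 1.** *Assume (A2). Let $\mathscr L\phi=\lambda\phi$ with $\|\phi\|=1$, and put $m_k=\mathbb E\langle u_k,\phi\rangle^2$. If $r_k<\infty$, then*

$$m_{k+1}\le(1-2\gamma_k\lambda)\,m_k+\gamma_k^2\lambda^2(cr_k+\sigma^2). \tag{5}$$

*Proof.* Let $U=\langle\beta_k-\beta^*,X_k\rangle$, $V=\langle L_KL_C^{1/2}\phi,X_k\rangle$ and $\varepsilon_k=Y_k-\langle\beta^*,X_k\rangle$. By (2),

$$\langle u_{k+1},\phi\rangle=\langle u_k,\phi\rangle-\gamma_k(U-\varepsilon_k)V. \tag{6}$$

Let $\mathbb E_k$ denote expectation given the first $k-1$ observations, which determine $\beta_k$. Since $L_C^{1/2}L_KL_C^{1/2}\phi=\lambda\phi$, identity (3) gives

$$\mathbb E_k[U^2]=\|u_k\|^2,\qquad\mathbb E_k[V^2]=\lambda^2,\qquad\mathbb E_k[UV]=\lambda\langle u_k,\phi\rangle .$$

By Cauchy–Schwarz and (A2), $\mathbb E_k[U^2V^2]\le c\lambda^2\|u_k\|^2$. The noise $\varepsilon_k$ is centered and independent of $X_k$ and the past, so

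$$\mathbb E_k[(U-\varepsilon_k)V]=\lambda\langle u_k,\phi\rangle,\qquad\mathbb E_k[(U-\varepsilon_k)^2V^2]\le\lambda^2(c\|u_k\|^2+\sigma^2).$$

Now square (6) and take expectations. $\square$

The second lemma bounds the noise that accumulates when (5) is iterated.

**Lemma 2.** *Let $\gamma_1\ge\dots\ge\gamma_n>0$ and $0\le2\gamma_1\lambda\le1$. For $0\le k\le n$ put $P_k=\prod_{j=k+1}^n(1-2\gamma_j\lambda)$, with $P_n=1$. Then*

$$2\lambda\sum_{k=1}^n\gamma_k^2P_k\le\frac{Q_n}{S_n}.$$

*Proof.* We have $0\le P_0\le\dots\le P_n$, whereas $\gamma_k$ is non-increasing. This gives Chebyshev's inequality

$$S_n\sum_{k=1}^n\gamma_k^2P_k-Q_n\sum_{k=1}^n\gamma_kP_k=\sum_{1\le j<k\le n}\gamma_j\gamma_k(\gamma_k-\gamma_j)(P_k-P_j)\le0 .$$

Moreover $2\lambda\gamma_kP_k=P_k-P_{k-1}$, so $2\lambda\sum_{k=1}^n\gamma_kP_k=1-P_0\le1$. $\square$

Together the lemmas give one bound for both settings.

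**Theorem 4.** *Assume (A2), and let $\gamma_1\ge\dots\ge\gamma_n>0$ with $\gamma_1$ admissible. Then*

$$r_{n+1}\le\|e^{-S_n\mathscr L}u_1\|^2+\tau M\,\frac{Q_n}{S_n}. \tag{7}$$

*If (A1) also holds, then*

$$r_{n+1}\le G\,S_n^{-2\theta}+\tau M\,\frac{Q_n}{S_n}. \tag{8}$$

*Proof.* We prove (7) by strong induction on $n$. Its right-hand side never exceeds $r_1+\tau M\gamma_1$. So the induction hypothesis gives, for $2\le k\le n$,

$$cr_k+\sigma^2\le M+c\tau\gamma_1M\le2M,$$

and for $k=1$ this bound is trivial.

Take an orthonormal basis of $L^2(\mathcal T)$ consisting of eigenvectors of $\mathscr L$. Let $\phi$ be one of them, with eigenvalue $\lambda$. Then $0\le2\gamma_1\lambda\le2\gamma_1\tau\le1$. Iterating (5), and then using $1-x\le e^{-x}$ and Lemma 2, we get

$$m_{n+1}\le P_0m_1+2M\lambda^2\sum_{k=1}^n\gamma_k^2P_k\le e^{-2\lambda S_n}\langle u_1,\phi\rangle^2+\lambda M\,\frac{Q_n}{S_n}.$$

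Summing over the basis gives (7), by Parseval's identity.

Under (A1), $u_1=-\mathscr L^\theta g^*$. Since $\max_{x\ge0}x^\theta e^{-S_nx}=(\theta/(eS_n))^\theta$, the first term of (7) is at most $GS_n^{-2\theta}$. $\square$

*Proof of Theorem 1.* We have $S_n\ge n\gamma_n=\gamma_1n^{1-\mu}$. Since $\mu\le1/2$,

$$Q_n=\gamma_1^2\sum_{k=1}^n\frac{k^{1-2\mu}}{k}\le\gamma_1^2n^{1-2\mu}(1+\log n).$$

Also $2\theta(1-\mu)\ge\mu$, because $\mu\le2\theta/(2\theta+1)$. Hence (8) yields

$$r_{n+1}\le\big(G\gamma_1^{-2\theta}+\tau M\gamma_1(1+\log n)\big)\,n^{-\mu},$$

and the first claim follows from $1\le1+\log n\le2\log(n+1)$. If $\theta<1/2$, then $\mu<1/2$, and we may instead use $\sum_{k\le n}k^{-2\mu}\le n^{1-2\mu}/(1-2\mu)$. $\square$

*Proof of Theorem 2.* The constant step-size is at most $\gamma_0$, so it is admissible. Substitute $S_n=\gamma_0n^{1/(2\theta+1)}$ and $Q_n/S_n=\gamma_0n^{-2\theta/(2\theta+1)}$ into (8). $\square$

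It remains to treat step-sizes that are not admissible.

*Proof of Theorem 3.* Let the step-sizes be positive and non-increasing, and put

$$A=\max\{1,2\tau\gamma_1\},\qquad M_n=\max_{k\le n}(cr_k+\sigma^2).$$

Replace each factor $1-2\gamma_j\lambda$, in (5) and in $P_k$, by its positive part. Inequality (5) remains true because $m_k\ge0$. The sequence $P_k$ is still nonnegative and non-decreasing, $P_0\le e^{-2\lambda S_n}$, and

$$P_k-P_{k-1}=\min\{1,2\gamma_k\lambda\}\,P_k\ge2\gamma_k\lambda P_k/A .$$

So Lemma 2 holds with $AQ_n/S_n$ on the right. Iterating (5) and summing over the basis as before, we obtain, whenever $M_n<\infty$,

$$r_{n+1}\le\|e^{-S_n\mathscr L}u_1\|^2+\tfrac12A\tau M_n\frac{Q_n}{S_n}. \tag{9}$$

The first term is at most $r_1$, and $M_1=M$. By induction, (9) therefore holds for all $n$, and

$$M_{n+1}\le(1+cA\tau\gamma_1)^nM. \tag{10}$$

In the online setting $Q_n/S_n\le\gamma_1n^{-\mu}(1+\log n)\to0$, so there is $n_0$ such that $cA\tau Q_n/S_n\le1$ for all $n\ge n_0$. For these $n$, (9) gives $cr_{n+1}+\sigma^2\le M+M_n/2$. Hence $M_n\le M':=\max\{M_{n_0},2M\}$ for all $n$, and (10) bounds $M'$ in terms of the stated parameters. Now (9) gives (8) with $AM'/2$ in place of $M$, and the proof of Theorem 1 applies.

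In the finite-horizon setting, the step-size $\gamma_0n^{-2\theta/(2\theta+1)}$ is admissible once $n$ exceeds a threshold depending only on $\theta,c,\tau,\gamma_0$. For these $n$, (8) gives the bound of Theorem 2 unchanged. For the finitely many other $n$, (10) bounds $r_{n+1}$, and it suffices to enlarge the constant. $\square$
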